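# THE SUBGRADIENT EXTRAGRADIENT METHOD FOR MONOTONE PLUS COCOERCIVE INCLUSIONS WITHOUT A COMMON ZERO: A FINITE-DIMENSIONAL CONVERGENCE THEOREM AND ITS LIMITS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang and Chen extended the subgradient extragradient method and its modified version to the sum of a maximally monotone operator and a $\beta$-cocoercive operator, assuming that the two operators have a common zero. We assume only that the sum has a zero. For a constant stepsize $\lambda<\beta/2$, we prove that the classical method, and the modified method with relaxation parameter one, converge in every finite-dimensional space. In a Hilbert space their residuals decay polynomially, and they converge weakly for convex minimization, but in general their iterates can be unbounded. Every other relaxation parameter in $(0,2)$ can fail in $\mathbb R^3$, however small $\lambda/\beta$ is. The proof also shows that the fixed point iteration of any averaged operator on $\mathbb R^n$ with a fixed point has residual $O(k^{-1/2-c/n})$ along a subsequence, where $c>0$ depends only on the averaging constant.

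**Keywords.** Subgradient extragradient method; Monotone variational inclusion; Inexact forward-backward algorithm; Averaged operator; Finite-dimensional convergence.

## 1. INTRODUCTION

Throughout, $H$ is a real Hilbert space, $A:H\to2^H$ is maximally monotone and $f:H\to H$ is monotone and Lipschitz continuous. We study the inclusion
$$0\in A(x)+f(x),\tag{1.1}$$
and write $\Gamma$ for its solution set. The choice $A=N_C$, the normal cone of a closed convex set $C$, gives a variational inequality.

For variational inequalities, Korpelevich's extragradient method [10] projects twice onto $C$ in each iteration. The subgradient extragradient method of Censor, Gibali and Reich [4] makes the second projection onto a supporting half-space instead. Dong, Jiang and Gibali [6] added an adaptive step length with a relaxation parameter $\gamma\in(0,2)$. Zhang and Chen [16] carried both methods over to (1.1). With a constant stepsize and $J^A_\lambda=(I+\lambda A)^{-1}$, their scheme is the following.

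---
**Algorithm 1** The subgradient extragradient-type algorithm of [16]

**Initialization:** Choose $\lambda>0$ and $x_0\in H$.

**Step 1.** Put $y_k=J^A_\lambda(x_k-\lambda f(x_k))$ and
$$r_k=x_k-y_k,\quad q_k=\lambda(f(x_k)-f(y_k)),\quad d_k=r_k-q_k,\quad a_k=r_k-\lambda f(x_k).\tag{1.2}$$
If $r_k=0$, then $x_k\in\Gamma$, and all later iterates are set equal to $x_k$.

**Step 2.** With $T_k=\{w:\langle a_k,w-y_k\rangle\le0\}$, put
$$x_{k+1}=P_{T_k}(x_k-\theta_k\lambda f(y_k)).$$
The *classical rule* is $\theta_k=1$. The *modified rule* is $\theta_k=\gamma\eta_k$, where $\eta_k=\langle r_k,d_k\rangle/\|d_k\|^2$.

---

This extension is canonical. The data $x_k,y_k,f(x_k),f(y_k)$ do not change if $A$ is replaced by $N_{T_k}$. Hence any update that uses only these data, and agrees with [4] or [6] on variational inequalities, must be Algorithm 1. Tseng's method [13] and the method of Zhang and Wang [17] solve (1.1), but they do not reduce to [4] or [6]. Korpelevich's method with two resolvents has been analyzed for 3-cyclically monotone $A$ [14], and it can diverge for general $A$ and $f$ [15].

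Weak convergence of Algorithm 1 is proved in [16] when $f$ is cocoercive and
$$A^{-1}(0)\cap f^{-1}(0)\neq\emptyset.\tag{1.3}$$
This assumption places the solutions in every $T_k$, but it is very restrictive. For the LASSO problem tested in [16], it holds only when the origin minimizes the least squares term. So the question posed there, whether these methods solve (1.1), was left open for the problems that motivate it.

We remove (1.3). Let $f$ be $\beta$-cocoercive, $\Gamma\ne\emptyset$ and $0<\lambda<\beta/2$. For the classical rule, and for the modified rule with $\gamma=1$, we prove the following.

- The residual $\|x_k-y_k\|$ decays polynomially in every Hilbert space (Theorem 3.1).
- If $\dim H<\infty$, the iterates converge to a solution and the residual is $o(k^{-1/2})$ (Theorem 3.2).
- If $A+f$ is a subdifferential, the iterates converge weakly in any dimension and the residual is $O(1/k)$ (Theorem 3.3).
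- In infinite dimensions, the iterates can be unbounded for every value of $\lambda/\beta$ in $(0,1/2)$ (Example 4.1).

For each $\gamma\ne1$ and each value of $\lambda/\beta$, the modified rule fails on a problem in $\mathbb R^3$ (Example 4.2). Thus $\gamma=1$ is the only relaxation parameter for which small stepsizes work on all finite-dimensional cocoercive inclusions.

The positive results hold for a forward-backward step followed by an *arbitrary* correction of norm at most $\|q_k\|$. For that class the constant $1/2$ cannot be increased. The usual theory of inexact proximal methods needs summable errors [11], square-summable relative errors [9], or an extra projection [12]. None of these is assumed here, and Example 4.1 rules out a dimension-free convergence proof. Instead, we show that the scales on which the residual decays slowly produce linearly independent vectors.

This argument also applies to the exact iteration of an averaged operator, and hence to the proximal point, forward-backward and Douglas–Rachford methods. Their residuals are square summable and $o(k^{-1/2})$ [3, 5]. The exponent cannot be improved in Hilbert space [5], and at any prescribed $k$ the order $k^{-1/2}$ is attained in the plane [8]. Finite length is known for proximal gradient sequences in $\mathbb R^n$ [2], through an argument that uses the objective function. Theorem 3.4 needs no objective function. It shows that one orbit in $\mathbb R^n$ comes within a factor $\sigma$ of the rate $k^{-1/2}$ at only $O(n\log(2/\sigma))$ powers of two. To our knowledge this is new.

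We do not treat line searches or the anchored algorithm of [16], and we do not determine the largest admissible $\lambda/\beta$ for Algorithm 1 itself.

Section 2 contains the background and a description of the half-space step. Section 3 proves the convergence theorems, and Section 4 gives the counterexamples.

## 2. PRELIMINARIES

**Definition 2.1.** An operator $f:H\to H$ is *$\beta$-cocoercive*, where $\beta>0$, if for all $x,y$,
$$\langle f(x)-f(y),x-y\rangle\ge\beta\|f(x)-f(y)\|^2.$$
An operator $S:H\to H$ is *$\alpha$-averaged*, where $0<\alpha<1$, if for all $x,y$,
$$\|Sx-Sy\|^2\le\|x-y\|^2-\tfrac{1-\alpha}{\alpha}\|(x-Sx)-(y-Sy)\|^2.\tag{2.1}$$

**Lemma 2.1.** [1] *Let $f$ be $\beta$-cocoercive and $0<\lambda<2\beta$. Then $J^A_\lambda(I-\lambda f)$ is averaged, with fixed point set $\Gamma$. The operator $A+f$ is maximally monotone, so its graph is sequentially closed in the weak $\times$ strong topology.*

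The next statement is a standard consequence of Opial's lemma.

**Lemma 2.2.** [1] *Let $\Gamma\ne\emptyset$. Suppose that $\|y_{k+1}-u\|\le\|y_k-u\|+\delta_k$ for all $u\in\Gamma$, where $\delta_k\geq0$ is summable, and that all weak sequential cluster points of $\{y_k\}$ lie in $\Gamma$. Then $\{y_k\}$ converges weakly to a point of $\Gamma$.*

By the definition of the resolvent, the vectors in (1.2) satisfy
$$a_k\in\lambda A(y_k),\qquad d_k=a_k+\lambda f(y_k)\in\lambda(A+f)(y_k).\tag{2.2}$$

**Lemma 2.3.** *Consider a step of Algorithm 1 with $r_k\neq0$ and $\theta_k>0$, and put $b_k=r_k-\theta_kd_k$.*

(i) *We have $\|x_{k+1}-y_k\|\le\|b_k\|$.*

(ii) *If $\|b_k\|<\theta_k\|a_k\|$, then $x_{k+1}=y_k+b_k-\langle a_k,b_k\rangle a_k/\|a_k\|^2$.*

(iii) *If $f$ is $\beta$-cocoercive, $\lambda\le\beta/2$ and $\theta_k\in\{1,\eta_k\}$, then $1\le\theta_k\le2$ and $\|b_k\|\le\|q_k\|$.*

*Proof.* By (2.2), the point being projected is $y_k+\theta_ka_k+b_k$. Since $P_{T_k}(y_k+\theta_ka_k)=y_k$, nonexpansiveness gives (i). In case (ii) the point lies outside $T_k$, so it is projected onto the boundary hyperplane.

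In case (iii), we have $\langle q_k,r_k\rangle\ge2\|q_k\|^2$. Hence $\langle r_k,d_k\rangle\ge\|d_k\|^2$ and $\|r_k\|\le2\|d_k\|$, so $1\le\eta_k\le2$. Finally, $\eta_k$ minimizes $\theta\mapsto\|r_k-\theta d_k\|$, whose value at $\theta=1$ is $\|q_k\|$. $\square$

## 3. ALGORITHMS AND THE CONVERGENCE ANALYSIS

### 3.1. A general algorithm and the decay of its residual

We work under three conditions.

**Condition (i)** $\Gamma\ne\emptyset$.

**Condition (ii)** $f$ is $\beta$-cocoercive.

**Condition (iii)** The stepsize is constant, and $\nu:=\lambda/\beta\in(0,1/2)$.

---
**Algorithm 2** The forward-backward algorithm with an arbitrary correction

**Step 1.** Compute $y_k$ and the vectors (1.2) as in Algorithm 1.

**Step 2.** Choose any $x_{k+1}$ with $\|x_{k+1}-y_k\|\le\|q_k\|$.

---

By Lemma 2.3, Algorithm 2 contains Algorithm 1 with the classical rule, and with the modified rule for $\gamma=1$. We analyze it as an inexact proximal point method whose errors are controlled by the decrease of the residual.

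**Definition 3.1.** Let $B$ be a monotone operator with a zero, and let $m>0$ and $K\ge\max\{1,m\}$. Suppose that $d_k\in B(y_k)$ and $\|d_k\|^2\le V_k$, and put
$$\varepsilon_k=y_{k+1}-y_k+d_{k+1},\qquad\Delta_k=V_k-V_{k+1}.$$
The sequence $(y_k,d_k,V_k)$ is *dissipative* if, for all $k$,
$$\|\varepsilon_k\|^2\le m\Delta_k,\qquad\|d_{k+1}-d_k\|^2\le K\Delta_k,\qquad\|\varepsilon_k\|^2+V_k-\|d_{k+1}\|^2\le K\Delta_k.\tag{3.1}$$

In particular, $V_k$ is nonincreasing. For a zero $u$ of $B$ we have
$$\|y_k-u+\varepsilon_k\|^2=\|y_{k+1}-u\|^2+2\langle d_{k+1},y_{k+1}-u\rangle+\|d_{k+1}\|^2,\tag{3.2}$$
and the inner product is nonnegative. Therefore
$$\|y_{k+1}-u\|\le\|y_k-u\|+\|\varepsilon_k\|.\tag{3.3}$$
The letter $M$ denotes a positive constant that depends only on $m$ and $K$ and may change from line to line.

The Lyapunov function in the next lemma resembles the one used in [7] for the optimistic gradient method.

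**Lemma 3.1.** *Under Conditions* (i)–(iii), *Algorithm 2 generates a dissipative sequence for $B=\lambda(A+f)$, with*
$$V_k=\|d_k\|^2+\frac1\nu\|q_k\|^2,\qquad m=\frac{6\nu}{1-2\nu},\qquad K=1+m+\frac m\nu.$$
*Moreover, $\|q_k\|^2\le m\Delta_k$ and $\sqrt{V_k}\le\|r_k\|\le2\sqrt{V_k}$.*

*Proof.* Put
$$e=x_{k+1}-y_k,\qquad p=\lambda(f(x_{k+1})-f(y_k)),\qquad g=\lambda(f(y_{k+1})-f(y_k)).$$
Then $\|e\|\le\|q_k\|$, $q_{k+1}=p-g$ and $\varepsilon_k=e-p+g$. Monotonicity of $A$ and cocoercivity of $f$ give $\langle d_{k+1}-d_k,\varepsilon_k-d_{k+1}\rangle\ge\|g\|^2/\nu$. Equivalently,
$$\|d_k\|^2-\|d_{k+1}\|^2\ge\frac2\nu\|g\|^2-\|\varepsilon_k\|^2+\|d_{k+1}-d_k-\varepsilon_k\|^2.\tag{3.4}$$
Cocoercivity also gives $\langle e,p\rangle\ge2\|p\|^2$. Expanding the squares, we obtain
$$2\|e\|^2+4\|g\|^2-\|\varepsilon_k\|^2-2\|q_{k+1}\|^2=\|e-g-3p\|^2+8\langle e,p\rangle-12\|p\|^2\ge0.\tag{3.5}$$

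Let $X=\|q_k\|^2+2\|g\|^2$. Since $\|p\|\le\|q_k\|/2$ and $\|e-p\|\le\|q_k\|$, the Cauchy–Schwarz inequality yields
$$\|q_{k+1}\|^2\le\tfrac34X,\qquad\|\varepsilon_k\|^2\le\tfrac32X.$$
By (3.4) and (3.5),
$$\begin{aligned}\Delta_k&\ge\Big(\frac1\nu-2\Big)\big(X-\|q_{k+1}\|^2\big)+\|d_{k+1}-d_k-\varepsilon_k\|^2\\&\ge\frac{3X}{2m}+\|d_{k+1}-d_k-\varepsilon_k\|^2.\end{aligned}$$
Thus each of $\|\varepsilon_k\|^2$, $\|q_k\|^2$ and $\|q_{k+1}\|^2$ is at most $m\Delta_k$. Furthermore,
$$\|d_{k+1}-d_k\|^2\le(1+m)\Big(\|d_{k+1}-d_k-\varepsilon_k\|^2+\frac{\|\varepsilon_k\|^2}m\Big)\le(1+m)\Delta_k.$$
The last inequality in (3.1) follows from $V_k-\|d_{k+1}\|^2=\Delta_k+\|q_{k+1}\|^2/\nu$.

Finally, $\langle r_k,q_k\rangle\ge\|q_k\|^2/\nu$ implies both $V_k\le\|r_k\|^2$ and $\|r_k\|\le2\|d_k\|$. $\square$

**Lemma 3.2.** *For a dissipative sequence and a zero $u$ of $B$, put $E_k=\|y_k-u\|^2+KV_k$. Then*
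$$(k-a)V_k^{1+2m}\le2E_aV_a^{2m}\qquad(0\le a\le k).\tag{3.6}$$

*Proof.* We may assume that $V_k>0$. For $a\le i<k$, (3.1) and (3.2) give
$$E_{i+1}\le E_i+2\sqrt{mE_i\Delta_i}-V_i\le E_i\Big(1+\frac{2m\Delta_i}{V_i}\Big)-\frac{V_i}2.$$
Multiply by $V_{i+1}^{2m}$ and use $(1+2mt)(1-t)^{2m}\le1$ with $t=\Delta_i/V_i$. This gives
$$E_{i+1}V_{i+1}^{2m}\le E_iV_i^{2m}-\tfrac12V_k^{1+2m}.$$
Summing over $i$ proves (3.6). $\square$

**Theorem 3.1.** *Under Conditions* (i)–(iii), *Algorithm 2 satisfies*
$$\|x_k-y_k\|\le M\operatorname{dist}(x_0,\Gamma)\,k^{-\frac{1-2\nu}{2+20\nu}}\qquad(k\ge1),$$
*where $M$ depends only on $\nu$. Every weak sequential cluster point of $\{x_k\}$ or $\{y_k\}$ lies in $\Gamma$.*

*Proof.* For $u\in\Gamma$, Lemmas 2.1 and 3.1 give
$$\|y_0-u\|\le\|x_0-u\|,\qquad\sqrt{V_0}\le2\|x_0-u\|.\tag{3.7}$$
The rate follows from (3.6) with $a=0$. In particular $d_k\to0$, so the last assertion follows from (2.2) and Lemma 2.1. $\square$

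### 3.2. Convergence of the iterates

Theorem 3.1 does not show that the iterates are bounded. To go further, we group them by the size of the residual.

Fix a dissipative sequence and a zero $u$ of $B$. Once $V_k=0$ the sequence is constant, so we assume that $V_0>0$. Lemma 3.2 shows that $V_k\to0$. For $j\ge0$, define
$$v_j=2^{-j}\sqrt{V_0},\qquad k_j=\min\{k:V_k\le v_j^2\},\qquad I_j=\{k:k_j\le k<k_{j+1}\}.$$
We call $I_j$ the $j$th *stage*. It may be empty, and $v_j/2<\sqrt{V_k}\le v_j$ for $k\in I_j$. Put
$$N_j=|I_j|,\qquad\rho_j=v_j\sqrt{N_j},\qquad R_j=v_0+\max_{k\le k_j}\|y_k-u\|,\qquad\sigma_j=\rho_j/R_j.$$

**Lemma 3.3.** *We have $\sigma_j\le M$, $R_{j+1}\le(1+\sqrt m\,\sigma_j)R_j$ and*
$$\sum_{k\in I_j}\sqrt{\Delta_k}\le\rho_j,\qquad\sum_{k\in I_j}\sqrt{\frac{V_k}{k+1}}\le2\rho_j.\tag{3.8}$$
*Consequently, if $\Sigma:=\sum_j\sigma_j<\infty$, then*
$$\sup_jR_j\le e^{\sqrt m\,\Sigma}R_0,\qquad\sum_j\rho_j\le\Sigma\,e^{\sqrt m\,\Sigma}R_0.\tag{3.9}$$

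*Proof.* If $N_j\ge1$, apply (3.6) with $a=k_j$ and $k=k_{j+1}-1$. This gives $(N_j-1)v_j^2\le MR_j^2$, so $\sigma_j\le M$. The estimates (3.8) follow from the Cauchy–Schwarz inequality and from $\sum_{i=1}^Ni^{-1/2}\le2\sqrt N$. The bound on $R_{j+1}$ follows from (3.1), (3.3) and (3.8). Iterating it gives (3.9). $\square$

The next lemma is the only place where the dimension enters.

**Lemma 3.4.** *Let $\dim H=n<\infty$ and $0<\sigma\le1$. There is a positive integer $D\le M\log(2/\sigma)$, with $2^{-D}\le\sigma$, such that the set $\{j:\sigma_j\ge\sigma\}$ is covered by $2n$ intervals of $D$ consecutive integers.*

*Proof.* After a translation, we may take $u=0$.

*Step 1. The residuals of a long stage are nearly orthogonal to much later iterates.* Let $N_j\ge1$. By Lemma 3.3, we have $\sum_{k\in I_j}\|\varepsilon_k\|\le MR_j$ and $R_{j+1}\le MR_j$. Summing the identity $d_{k+1}=y_k-y_{k+1}+\varepsilon_k$, and then summing (3.2), we get
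$$\Big\|\sum_{k\in I_j}d_{k+1}\Big\|\le MR_j,\qquad\sum_{k\in I_j}\langle d_{k+1},y_{k+1}\rangle\le MR_j^2.\tag{3.10}$$

Let $i>j$ and $k_i\le k'\le k_{i+1}$. Since $\|d_{k'}\|\le v_i$, monotonicity gives, for $k\in I_j$,
$$\langle d_{k+1},y_{k'}\rangle\le\langle d_{k+1},y_{k+1}\rangle+Mv_iR_i.$$
The right side is nonnegative. Note that $|t|\le2U-t$ whenever $t\le U$ and $U\ge0$. Hence (3.10) implies
$$\sum_{k\in I_j}|\langle d_{k+1},y_{k'}\rangle|\le MR_i(R_j+N_jv_i).$$
Since $R_j/(N_jv_j)=v_j/(\sigma_j^2R_j)\le2^{-j}\sigma_j^{-2}$, we conclude that
$$\frac1{N_j}\sum_{k\in I_j}\Big|\Big\langle\frac{d_{k+1}}{v_j},y_{k'}\Big\rangle\Big|\le MR_i\big(2^{-j}\sigma_j^{-2}+2^{j-i}\big).\tag{3.11}$$

*Step 2. A long stage contains many nearly straight chords.* Suppose that $N_j\ge1024K$, and put $l=\lfloor\sqrt{N_j/K}/32\rfloor\geq1$. Then
$$lv_j\ge\frac{\sigma_jR_j}{64\sqrt K}.\tag{3.12}$$
For $k_j\le k\le k_{j+1}-l$, let $h_k=\sum_{s=0}^{l-1}\sqrt{K\Delta_{k+s}}$. Call such an index *straight* if $h_k\le v_j/8$. By (3.8),
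$$\sum_kh_k\le l\sqrt K\rho_j\le N_jv_j/32.$$
So at least $N_j-l+1-N_j/4\ge N_j/2$ indices are straight.

To a straight index we attach the vectors
$$z=\frac{d_{k+1}}{v_j},\qquad w=\frac{y_k-y_{k+l}}{lv_j}.$$
We have $y_k-y_{k+l}=\sum_{s=0}^{l-1}(d_{k+s+1}-\varepsilon_{k+s})$. By (3.1), this sum differs from $ld_{k+1}$ by at most $(l-1)h_k+h_k$, so $\|w-z\|\le1/8$. Also, $\|d_{k+1}\|^2\ge V_k-K\Delta_k\ge v_j^2/16$. It follows that
$$\|z\|\le1,\qquad\|w\|\le2,\qquad\langle z,w\rangle\ge1/32.\tag{3.13}$$

*Step 3. Chords from separated stages can be chosen linearly independent.* Put $\tau=1/200$. Let $D$ be the least integer with $2^D\ge M_1\sigma^{-3}$, where $M_1\ge2$ is sufficiently large in terms of $m$ and $K$. Suppose that there are stages $j_0,\dots,j_n$ with
$$\sigma_{j_t}\ge\sigma,\qquad j_0\ge nD,\qquad j_{t+1}\ge j_t+D.\tag{3.14}$$
Step 2 applies to each of them, because $N_{j_t}\ge\sigma^24^D\ge1024K$.

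Let $s>t$, and let $w$ be attached to any straight index of stage $j_s$. Apply (3.11) to both endpoints of its chord. Using (3.12) and $j_t\ge(s-t)D$, we get
$$\frac1{N_{j_t}}\sum_{k\in I_{j_t}}\Big|\Big\langle\frac{d_{k+1}}{v_{j_t}},w\Big\rangle\Big|\le M\sigma^{-3}2^{-(s-t)D}\le\tau^{2(s-t)}.\tag{3.15}$$
We choose pairs $(z_t,w_t)$ in the order $t=n,n-1,\dots,0$. At least half of the indices of stage $j_t$ are straight, so by (3.15) one of them satisfies
$$\sum_{s>t}\tau^{t-s}|\langle z_t,w_s\rangle|\le\frac{2\tau}{1-\tau}.\tag{3.16}$$

Since $\dim H=n$, there is a nontrivial relation $\sum_{s=0}^nc_sw_s=0$. Choose $t$ to maximize $|c_t|\tau^t$, so that $|c_s|\le\tau^{t-s}|c_t|$ for all $s$. Take the inner product of the relation with $z_t$. By (3.13) and (3.16),
$$\frac1{32}\le\sum_{s\ne t}\tau^{t-s}|\langle z_t,w_s\rangle|\le\frac{4\tau}{1-\tau}=\frac4{199},$$
which is false. Hence (3.14) is impossible.

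Greedy selection now covers the indices $j\ge nD$ with $\sigma_j\ge\sigma$ by $n$ intervals of $D$ integers. Another $n$ intervals cover the indices $j<nD$. $\square$

**Theorem 3.2.** *Let $\dim H=n<\infty$, and let Conditions* (i)–(iii) *hold. Then the sequences $\{x_k\}$ and $\{y_k\}$ of Algorithm 2 converge to the same point of $\Gamma$, and $\|x_k-y_k\|=o(k^{-1/2})$. For every $u\in\Gamma$,*
$$\sup_k\|x_k-u\|+\sum_{k=0}^\infty\|x_{k+1}-y_k\|+\sum_{k=0}^\infty\frac{\|x_k-y_k\|}{\sqrt{k+1}}\le e^{Mn}\|x_0-u\|,\tag{3.17}$$
*where $M$ depends only on $\nu$. In particular, this holds for Algorithm 1 with the classical rule or with $\gamma=1$.*

*Proof.* By Lemma 3.4 and the bound $\sigma_j\le M$,
$$\Sigma=\int_0^\infty\#\{j:\sigma_j\ge\sigma\}\,d\sigma\le Mn.$$
By (3.7), $R_0\le3\|x_0-u\|$. Lemma 3.1 gives $\|x_{k+1}-y_k\|\le\sqrt{m\Delta_k}$ and $\|x_k-y_k\|\le2\sqrt{V_k}$. Hence (3.8) and (3.9) yield (3.17).

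They also yield $\sum_k\|\varepsilon_k\|<\infty$. Convergence then follows from (3.3), Theorem 3.1 and Lemma 2.2. Finally, since $V_k$ is nonincreasing,
$$\sqrt{kV_k}\le M\sum_{k/2\le i\le k}\sqrt{V_i/(i+1)}\to0.\qquad\square$$

For convex minimization, the objective function can take the place of Lemma 3.4.

**Theorem 3.3.** *Let $H$ be any Hilbert space, and let Conditions* (i)–(iii) *hold. Suppose that $A+f=\partial F$ for a proper, convex and lower semicontinuous function $F$. Then the sequences of Algorithm 2 converge weakly to the same minimizer of $F$, and*
$$\|x_k-y_k\|\le\frac{M\operatorname{dist}(x_0,\Gamma)}{k+1},$$
*where $M$ depends only on $\nu$.*

*Proof.* The subgradient inequality and (3.1) give
$$2\lambda\big(F(y_{k+1})-F(y_k)\big)\le2\langle d_{k+1},\varepsilon_k-d_{k+1}\rangle\le\|\varepsilon_k\|^2-\|d_{k+1}\|^2\le K\Delta_k-V_k.$$
We also have $\lambda(F(y_{k_j})-\min F)\le v_jR_j$. Summing over $I_j$, we obtain
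$$\rho_j^2/4\le Kv_j^2+2v_jR_j\le Mv_jR_j.$$
Hence $\sigma_j^2\le M2^{-j}$ and $\Sigma\le M$. Weak convergence follows as in Theorem 3.2.

By (3.9), $R_j\le MR_0$, so $N_j\le MR_0/v_j$. For $k\in I_j$, it follows that $k+1\le\sum_{i\le j}N_i\le MR_0/v_j$. Since $\|x_k-y_k\|\le2v_j$, this proves the rate. $\square$

### 3.3. The iteration of an averaged operator

**Theorem 3.4.** *Let $S:\mathbb R^n\to\mathbb R^n$ be $\alpha$-averaged with a fixed point. Let $x_{k+1}=Sx_k$ and $R=\operatorname{dist}(x_0,\operatorname{Fix}S)>0$. There are constants $M,c>0$, depending only on $\alpha$, with the following properties.*

(i) *For each $\sigma\in(0,1]$, at most $Mn\log(2/\sigma)$ powers of two $k$ satisfy $\|x_k-Sx_k\|\ge\sigma R/\sqrt k$.*

(ii) *We have $\|x_k-Sx_k\|\le R\,k^{-1/2-c/n}$ for infinitely many $k$.*

(iii) *We have $\displaystyle\sum_{k=0}^\infty\frac{\|x_k-Sx_k\|}{\sqrt{k+1}}\le M\sqrt{n\log(2n)}\,R$.*

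*Proof.* Take $B=I-S$, $y_k=x_k$, $d_k=x_k-Sx_k$ and $V_k=\|d_k\|^2$. Then $\varepsilon_k=d_{k+1}-d_k$. By (2.1), the sequence is dissipative with $m=\alpha/(1-\alpha)$ and $K=1+m$. Let $u$ be the fixed point nearest to $x_0$. Again by (2.1), $R_j\le3R$ and $\sum_kV_k\le mR^2$. Consequently,
$$kV_k\le mR^2,\qquad\sum_j\rho_j^2\le4mR^2.\tag{3.18}$$

(i) Apply Lemma 3.4 with $\sigma'=\sigma/M_2$, where $M_2$ is a large constant. Extend each of the $2n$ intervals by $D$ integers to the right. If $k\in I_j$ and $j$ lies in none of the extended intervals, then
$$kV_k\le\sum_{i\le j}4^{i-j}\rho_i^2\le M(\sigma'^2+4^{-D})R^2<\sigma^2R^2.$$
On the stages of one extended interval, $V_k$ varies by a factor of at most $4^{2D}$. By (3.18), the indices there with $kV_k\ge\sigma^2R^2$ differ by a factor of at most $m\sigma^{-2}4^{2D}$. They therefore include at most $M\log(2/\sigma)$ powers of two.

(ii) Take $\sigma=2^{-2cJ/n}$. If $c$ is small and the integer $J$ is large, the bound in (i) is at most $J$. So some $k\in\{2^J,2^{J+1},\dots,2^{2J}\}$ satisfies
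$$\|d_k\|<\sigma R/\sqrt k\le Rk^{-1/2-c/n}.$$

(iii) At most $Mn\log(2n)$ stages have $\sigma_j\ge1/n$. By (3.18) and the Cauchy–Schwarz inequality, they contribute at most $M\sqrt{n\log(2n)}\,R$ to $\sum_j\rho_j$. The other stages contribute at most
$$3R\int_0^{1/n}Mn\log(2/\sigma)\,d\sigma\le M\log(2n)R.$$
Now apply (3.8). $\square$

**Remark 3.1.** For the forward-backward method with a $\beta$-cocoercive $f$ and $0<\lambda<2\beta$, we have $\Delta_k\ge\lambda(2\beta-\lambda)\|f(x_{k+1})-f(x_k)\|^2$. By (3.8), if $H=\mathbb R^n$ and $\Gamma\ne\emptyset$, the dual sequence $\{f(x_k)\}$ has finite length for every maximally monotone $A$.

## 4. THE COUNTEREXAMPLES

In this section $\lambda=1$, and complex spaces are regarded as real Hilbert spaces. The first two examples are variational inequalities on a subspace, in which a constant vector has been moved from $f$ to $A$.

**Example 4.1 (Finite dimension is needed).** *For every $\nu\in(0,1/2)$, there are a problem satisfying Conditions* (i)–(iii) *and a starting point such that $\|x_k\|\to\infty$ in Algorithm 1, both for the classical rule and for $\gamma=1$.*

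*Proof.* Put $\kappa=\nu/12$, and let $Z$ be the complex space $\ell^2$. For $j\ge1$, choose $\zeta_j\in\mathbb C$ with $\operatorname{Re}\zeta_j=|\zeta_j|^2=2^{-j}$. The operator $G=\operatorname{diag}(\kappa\zeta_j)$ satisfies $\langle Gz,z\rangle=\|Gz\|^2/\kappa$.

Write the points of $H=Z\times Z\times\mathbb R^2$ as $x=(z,w,s,t)$. Put $C=\{w=0,\ s=0\}$, $c=(0,0,1,1)$ and
$$A=N_C+c,\qquad f(x)=\big(Gz,\ \kappa(w-Gz),\ \kappa(s-\|w\|),\ 0\big)-c.$$
Then $0\in\Gamma$. For two points $x,x'$, let $X=\|G(z-z')\|$, $Y=\|w-w'\|$, $U=|s-s'|$ and $Q=X^2+Y^2+U^2$. Since $XY+YU\le\frac34Q$, we have
$$\langle f(x)-f(x'),x-x'\rangle\ge\Big(\frac1\kappa-\kappa\Big)X^2+\frac\kappa4Q,\qquad\|f(x)-f(x')\|^2\le X^2+3\kappa^2Q.$$
Thus $f$ is $(1/\nu)$-cocoercive.

A direct computation gives $y_k=(z_k-Gz_k,0,0,t_k)$ and
$$r_k=(Gz_k,w_k,s_k,0),\qquad q_k=\big(G^2z_k,\ \kappa(w_k-G^2z_k),\ \kappa(s_k-\|w_k\|),\ 0\big).$$
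Moreover, $a_k=c+O(\|r_k\|)$, and the first component of $a_k$ is zero. Hence
$$z_{k+1}=z_k-\theta_k(G-G^2)z_k,\qquad1\le\theta_k\le2.$$
Each step multiplies the $j$th coordinate by a number whose real part is at least $1-2^{-j-1}$. Start from $z_0=(1/j)_{j\ge1}$. For $2^{j-1}<k\le2^j$ we obtain $\|G^2z_k\|\ge\kappa^22^{-j}/(2j)$. Therefore
$$\sum_k\|G^2z_k\|=\infty.\tag{4.1}$$

By Theorem 3.1, $r_k\to0$. So $a_k\to c$, and Lemma 2.3(ii) applies for large $k$. Put $\xi_k=\|G^2z_k\|+\|w_k\|+|s_k|$ and $\chi_k=1-\theta_k(1-\kappa)$. Then $\xi_k\to0$, $\|b_k\|=O(\xi_k)$ and $|\chi_k|\le1-\kappa$. The lemma gives
$$\begin{aligned}w_{k+1}&=\chi_kw_k-\kappa\theta_kG^2z_k+o(\xi_k),\\2s_{k+1}&=\chi_ks_k-\kappa\theta_k\|w_k\|+o(\xi_k),\\2(t_{k+1}-t_k)&=\kappa\theta_k\|w_k\|-\chi_ks_k+o(\xi_k).\end{aligned}$$

Let $\Xi_N=\sum_{k\le N}\xi_k$ and $W_N=\kappa\sum_{k\le N}\theta_k\|w_k\|$. By (4.1), $\Xi_N\to\infty$. The first two relations imply
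$$\sum_{k\le N}\|G^2z_k\|\le\frac{2W_N}{\kappa^2}+o(\Xi_N),\qquad(1+\kappa)\sum_{k\le N}|s_k|\le W_N+o(\Xi_N).$$
It follows that $\Xi_N=O(W_N)$. The third relation now gives
$$2t_{N+1}\ge\Big(1-\frac{1-\kappa}{1+\kappa}-o(1)\Big)W_N\to\infty.\qquad\square$$

**Remark 4.1.** For the $\frac12$-averaged operator $S=I-G$, the same coordinate estimate bounds the series in Theorem 3.4(iii) below by a positive multiple of $\|z_0\|_{\ell^1}$. So the series can diverge in Hilbert space. Truncating to finitely many coordinates shows that the factor $\sqrt n$ is necessary.

**Example 4.2 (The value $\gamma=1$ is needed).** *For every $\gamma\in(0,2)\setminus\{1\}$ and every $\beta>0$, there is a problem in $\mathbb R^3$ with an affine, strongly monotone and $\beta$-cocoercive $f$, on which the modified rule with $\lambda=1$ does not converge to the unique solution from some starting point.*

*Proof.* Write $x=(s,t,z)$ and $\bar x=(s,t)$. Put $\psi=s\pm t$, with the upper sign if $\gamma>1$ and the lower sign if $\gamma<1$. For small $\delta>0$, let $C=\{z=0\}$, $c=(\delta^3,0,0)$, $A=N_C+c$ and $f(x)=Lx-c$, where
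$$Lx=\delta^3(z,\pm z,-\psi)+\delta^4(-t,s,0)+\delta^5x.$$
Then $\langle Lx,x\rangle=\delta^5\|x\|^2$ and $\|L\|=O(\delta^3)$. So $\Gamma=\{0\}$, and $f$ is $\beta$-cocoercive for small $\delta$. Start from $x_0=(2,0,0)$.

*Step 1. The form of the iteration.* We have $r_k=P_CLx_k+(0,0,z_k)$ and $b_k=(1-\gamma)r_k+O(\delta^3\|r_k\|)$. Fix $\vartheta\in(|1-\gamma|,1)$ and $c_1>0$ with $\vartheta(c_1+2)<c_1$. If $|z_k|\le c_1\delta^4\|\bar x_k\|$, then for small $\delta$ we have $\|r_k\|\le(c_1+2)\delta^4\|\bar x_k\|$. By Lemma 2.3(i), $|z_{k+1}|\le\vartheta\|r_k\|$ and $\|x_{k+1}-x_k\|\le2\|r_k\|$. Induction therefore gives
$$|z_k|\le c_1\delta^4\|\bar x_k\|,\qquad\|\bar x_{k+1}-\bar x_k\|=O(\delta^4)\|\bar x_k\|\qquad\text{for all }k.\tag{4.2}$$

Put $z_k=\delta^4\zeta_k$. Uniformly for $\bar x_k$ in a bounded set,
$$r_k=\delta^4(-t_k,s_k,\zeta_k)+O(\delta^5),\qquad a_k=\delta^3(1,0,\psi_k)+O(\delta^4).$$
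Lemma 2.3(ii) applies and yields
$$\begin{aligned}\zeta_{k+1}&=(1-\gamma)\frac{\zeta_k+\psi_kt_k}{1+\psi_k^2}+O(\delta),\\ \bar x_{k+1}&=\bar x_k+\delta^4\big(t_k-\psi_k\zeta_{k+1},\,-\gamma s_k\big)+O(\delta^5).\end{aligned}\tag{4.3}$$
The leading term in the first line is a contraction in $\zeta$, with ratio at most $|1-\gamma|$ and fixed point $\zeta^*(\bar x)=(1-\gamma)\psi t/(\gamma+\psi^2)$. Substituting this value in the second line leads to the system
$$\dot s=\gamma\mu t,\qquad\dot t=-\gamma s,\qquad\mu=\mu(s,t):=\frac{1+\psi^2}{\gamma+\psi^2}.\tag{4.4}$$

*Step 2. The nonzero orbits of (4.4) spiral outward.* Put $s=\varrho\sin\varphi$ and $t=\varrho\cos\varphi$. Then $\dot\varphi$ lies between two positive constants, and
$$\frac{d\log\varrho}{d\varphi}=\frac{(\mu-1)\sin\varphi\cos\varphi}{\sin^2\varphi+\mu\cos^2\varphi}.$$
The right side is bounded, and it is strictly increasing in $\mu$ for $0<\varphi<\pi/2$. Our choice of sign ensures that $\mu(s,t)>\mu(-s,t)$ for $s,t>0$. Comparing the equations for $\varrho(\varphi)$ and $\varrho(-\varphi)$ gives $\varrho(\pi/2)>\varrho(-\pi/2)$.

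The vector field is odd, so the same half-turn map acts in the lower half-plane. This map is continuous, increasing and larger than the identity on $(0,\infty)$. Its iterates therefore tend to infinity. Consequently, there is a time $\tau$ at which every orbit with initial radius in $[1,2]$ has radius at least $3$.

*Step 3. Return to the iteration.* Suppose that $1\le\|\bar x_k\|\le2$, and put $N=\lceil\tau\delta^{-4}\rceil$. By (4.2), the next $N$ values of $\bar x$ and $\zeta$ are bounded independently of $\delta$. The first line of (4.3) then gives
$$|\zeta_{k+i}-\zeta^*(\bar x_{k+i})|=O(|1-\gamma|^i+\delta)\qquad(0\le i\le N).$$
So the second line is Euler's scheme for (4.4) with step $\delta^4$, up to perturbations of total size $O(\delta)$. By Gronwall's inequality, $\|\bar x_{k+N}\|>2$ if $\delta$ is small. By (4.2), the radius cannot jump over $[1,2]$. Thus $\|x_k\|\ge2$ for infinitely many $k$. $\square$

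**Example 4.3 (A Lipschitz bound on the stepsize is not enough for stability).** On $H=\mathbb C$, take $A(x)=1-i\ell x/2$ and $f(x)=i\ell x-1$, where $0<\ell<1$. Then $\Gamma=\{0\}$ and $y_k=Yx_k$, with $Y=(1-i\ell)/(1-i\ell/2)$. Also $b_k=Wx_k$, where $W=i\ell(1-Y)$ for the classical rule and $W=i\ell(1-Y)/(1+i\ell)$ for $\gamma=1$.

By Lemma 2.3(ii), the derivative of the iteration at $0$ is $x\mapsto Yx+i\operatorname{Im}(Wx)$. For both rules its determinant is
$$\operatorname{Re}\big(\overline Y(Y+W)\big)=\frac{4+2\ell^2}{4+\ell^2}>1.$$
So the solution is an unstable fixed point, however small the Lipschitz constant $\ell$ is. The instability persists when a small positive multiple of the identity is added to $f$, which makes $f$ cocoercive.

**Example 4.4 (The constant $1/2$ is sharp for Algorithm 2).** Let $\nu>1/2$. On $H=\mathbb C$, take $A(x)=i\delta x$ and $f(x)=Qx$, where $Q=i\delta/(1+i\delta/\nu)$. Then $f$ is $(1/\nu)$-cocoercive. The admissible choice $x_{k+1}=y_k-q_k$ multiplies $x_k$ by $Y-Q(1-Y)$, where $Y=(1-Q)/(1+i\delta)$. The squared modulus of this factor is
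$$1+(4-2/\nu)\delta^2+O(\delta^3).$$
For small $\delta>0$, every nonzero orbit therefore diverges.
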